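# A SHORT CONVERGENCE PROOF FOR THE CONICAL ALGORITHM WITH OUTER APPROXIMATION IN D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Thoai (1994) proposed a conical algorithm with supporting cuts for minimizing a difference of finite convex functions over a compact convex set with a known interior point. His convergence result covers exhaustive divisions and, under a nondegeneracy condition, ω-divisions. We give a short, self-contained proof for both rules, with the extension parameter of the algorithm fixed during the run. The proof needs neither nondegeneracy nor linear programming duality. For ω-divisions it consists of one inequality between two iterates and the pigeonhole principle.*

**Key words.** D.c. programming, conical algorithm, outer approximation, ω-division, convergence.

## 1. INTRODUCTION

Conical algorithms, which go back to Tuy [11], minimize a concave function by splitting the feasible set with cones and solving a linear program on each cone. The natural place to divide a cone is the solution of its linear program. This rule is called *ω-division*. Its convergence is delicate, because the cones may become flat without shrinking to a ray.

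We deal with the d.c. program

$$(P)\qquad \min\{f(x)-g(x): x\in F\},$$

in which $f,g:\mathbb R^n\to\mathbb R$ are convex, under the assumption

(A) $F$ is compact and convex, and a point $x^0\in\operatorname{int}F$ is given.

With $z=(x,t)$ and $\varphi(z)=t-g(x)$, it becomes the concave program

$$(P1)\qquad \varphi^*=\min\{\varphi(z): z\in D\},\qquad D=\{(x,t): x\in F,\ f(x)\le t\}.$$

The solutions of $(P1)$ are the points $(x,f(x))$ with $x$ optimal for $(P)$.

Thoai [9] applied to $(P1)$ the method of Horst, Thoai and Benson [2], which combines conical division with cutting planes. His main result [9, Section 6] is that the method converges for exhaustive divisions, and also for ω-divisions if the objective functions of the linear programs have bounded norm along each branch (cf. Tuy [12] for conditions of this kind). The argument there relies on general convergence theorems for branch and bound [1] and for outer approximation [3].

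For a fixed polytope, ω-division is known to converge without such a condition. This is due to Locatelli [8] and to Jaumard and Meyer [4, 5], who attach to each cone an auxiliary hyperplane supporting the whole polytope. Kuno and Ishihama [7] gave another proof through a weakened nondegeneracy property called pseudo-nonsingularity. Kuno and Buckland [6] treat the simplicial algorithm.

Here we prove Thoai's result without its nondegeneracy condition. We use no dual program, no substitute for nondegeneracy, and neither of the two general convergence theorems. A small perturbation of the solution of the linear program gives an inequality that holds however flat the cone is. It follows that, while the error stays large, two divisions on a branch that replace the same numbered edge must use points far apart. This cannot go on in a bounded set. The remarks at the end say which ingredients come from earlier work.

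Section 2 recalls the algorithm. Sections 3–5 describe its basic operations and the elementary facts we need about them. Convergence is proved in Section 6.

## 2. THE CONICAL ALGORITHM FOR PROBLEM $(P1)$

The algorithm of [9] maintains a polyhedron $P\supseteq D$, a finite list of cones $K$ with bounds $\mu(K)$, and an *incumbent*, which is the best feasible point found so far.

**Algorithm 1.**

*Initialization.* Take $(x^0,f(x^0))$ as incumbent and set $P=P_0$. Compute $\mu(K_0)$ for the starting cone $K_0$, put $K_0$ on the list, and update the incumbent with the feasible points found.

*Iteration $k=1,2,\dots$*

1. Let $\gamma_k$ be the value of $\varphi$ at the incumbent. Select a listed cone $K^k$ with least bound, and call this bound $\mu_k$. If $\mu_k\ge\gamma_k$, stop.
2. Divide $K^k$, and add the cut belonging to $K^k$, if there is one, to $P$.
3. Compute the bounds of the subcones with the new $P$, and list them in place of $K^k$. Update the incumbent with the feasible points found.

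We regard the cones as the nodes of a tree with root $K_0$. The children of a divided cone are its subcones.

## 3. STARTING CONE AND DIVISION RULES

Choose an $n$-simplex $S_0\supseteq F$, put $\bar t=\max_{S_0}f$, and let $z^0=(x^0,t_0)$ with $t_0>\bar t$. Let $K_0$ be the cone with vertex $z^0$ over $S_0\times\{\bar t\}$. For $x\in F$, the segment from $z^0$ to $(x,f(x))$ meets $S_0\times\{\bar t\}$. Hence $K_0$ contains all solutions of $(P1)$. Let $P_0\supseteq D$ be a polyhedron with $K_0\cap P_0$ bounded, for instance $S_0\times[t',\infty)$ with $t'\le\min_F f$.

From now on **we take $z^0$ as the origin**. Since $z^0\in\operatorname{int}D$, there are $\rho,R>0$ with

$$\{z:\|z\|\le\rho\}\subseteq D,\qquad K_0\cap P_0\subseteq\{z:\|z\|\le R\}. \tag{3.1}$$

In particular, each ray of $K_0$ meets $\partial D$ exactly once. Also $\varphi(0)>f(x^0)-g(x^0)$, so $\varphi(0)$ exceeds every incumbent value.

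All our cones are spanned by $n+1$ linearly independent vectors, and their edges are numbered $1,\dots,n+1$. An edge of $K$ *carries* a point $v\in K$ if its generator has a positive coefficient in the expansion of $v$. A *division* of $K$ is a finite family of cones with union $K$. We consider two rules.

**Exhaustive division.** The cones on each infinite branch of the tree intersect in a ray.

**ω-division.** Let $\hat z_K$ be the solution of the linear program (4.1) below. Each edge of $K$ that carries $\hat z_K$ gives one child, in which that edge is replaced by the ray through $\hat z_K$. The new edge takes the number of the old one, and the other edges keep their numbers.

The second rule is the radial division of [9, Proposition 4]. We also allow $\hat z_K$ to lie on an edge. The only child is then a copy of $K$, treated as a new node.

## 4. ESTIMATION OF BOUNDS

Fix the extension parameter $\theta_1>0$ for the whole run. Suppose that $K$ is to be bounded, and let $P_K$ be the polyhedron at that moment. The edges of $K$ meet $\partial D$ in points $z^1,\dots,z^{n+1}$, which enter the next update of the incumbent. Let $\gamma(K)$ be the least of the incumbent value and the numbers $\varphi(z^i)$.

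The *extension* of $z^i$ is $y^i=(1+\theta)z^i$, where $\theta$ is the largest number in $[0,\theta_1]$ with $\varphi((1+\theta)z^i)\ge\gamma(K)$. In other words, $y^i$ is the last point of the $i$-th edge in the set

$$C_K=(1+\theta_1)D\cap\{z:\varphi(z)\ge\gamma(K)\},$$

which is convex and contains $0$.

Let $h_K$ be the linear function with $h_K(y^i)=1$ for all $i$. Solve

$$c_K=\max\{h_K(z): z\in K\cap P_K\}, \tag{4.1}$$

and let $\hat z_K$ be any maximizer. This is the program (4.1) of [9], written in the variable $z=\sum\lambda_iy^i$. By construction,

$$h_K(z^i)\le 1,\qquad \{z\in K: h_K(z)\le1\}=\operatorname{conv}\{0,y^1,\dots,y^{n+1}\}\subseteq C_K. \tag{4.2}$$

The bound, which comes from Thoai and Tuy [10], is

$$\mu(K)=\begin{cases}\gamma(K)&\text{if }c_K\le1,\\ \min_i\varphi(c_Ky^i)&\text{if }c_K>1.\end{cases} \tag{4.3}$$

It is raised to the bound of the parent if that is larger. Every divided cone $K=K^k$ has $c_K>1$, since otherwise $\mu_k\ge\gamma(K)\ge\gamma_k$ and the algorithm would have stopped.

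**Proposition 1.** *At every iteration, $\mu_k\le\varphi^*\le\gamma_k$.*

*Proof.* The incumbent is feasible, so $\varphi^*\le\gamma_k$. Let $K$ be a cone of the tree that contains a solution $z^*$. If $c_K\le1$, then $z^*\in C_K$ by (4.2), so $\gamma(K)\le\varphi^*$. If $c_K>1$, then $z^*$ lies in the convex hull of $0$ and the points $c_Ky^i$. Concavity and $\varphi(0)>\varphi^*$ then give $\min_i\varphi(c_Ky^i)\le\varphi^*$.

The same applies to the ancestors of $K$, so $\mu(K)\le\varphi^*$ also after raising. Some listed cone contains $z^*$, and hence $\mu_k\le\varphi^*$. □

**Proposition 2.** (i) *If $K'$ is $K$ or a descendant of $K$, then*

$$c_{K'}\le h_K(\hat z_{K'})\le c_K. \tag{4.4}$$

(ii) *If $u$ lies on an edge of $K$ that carries $\hat z_K$, then*

$$h_K(z)\le h_K(u)+\frac{c_K}{\rho}\,\|z-u\|\qquad\text{for all }z\in K. \tag{4.5}$$

*Proof.* (i) Since $\gamma(K')\le\gamma(K)$, we have $C_K\subseteq C_{K'}$. Let $y$ be one of the extensions for $K'$. Then $h_K(y)>0$, and $y/h_K(y)\in C_{K'}$ by (4.2). As $y$ is the last point of its ray in $C_{K'}$, we get $h_K(y)\ge1=h_{K'}(y)$. By linearity, $h_K\ge h_{K'}$ on $K'$, which gives the first inequality. The second holds because $\hat z_{K'}\in K'\cap P_{K'}\subseteq K\cap P_K$.

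(ii) We may assume $z\ne u$. Put $\delta=\|z-u\|/\rho$, and choose $\tau>0$ so small that $\hat z_K-\tau u\in K$. This is possible because the edge carries $\hat z_K$. Then the point

$$v=\frac{\hat z_K+\tau(z-u)}{1+\tau\delta}$$

lies in $K$. It also lies in $P_K$, since it is a convex combination of $\hat z_K$ and $(z-u)/\delta$, and the latter point is in $D$ by (3.1). Hence $h_K(v)\le c_K$, that is,

$$c_K+\tau h_K(z-u)\le c_K(1+\tau\delta).$$

This is (4.5). □

## 5. CONSTRUCTION OF THE CUTS

Let $K$ be the cone being divided. The point $\hat z_K$ is not interior to $D$, for otherwise a larger multiple of it would be better in (4.1). Thus

$$\hat z_K=\sigma_Kw_K,\qquad w_K\in\partial D,\quad \sigma_K\ge1.$$

If $\sigma_K=1$, no cut is made. If $\sigma_K>1$, the cut is a halfspace that supports $D$ at $w_K$. (In [9] its normal is a subgradient of a convex function $\psi$ with $D=\{\psi\le0\}$. This subgradient must be nonzero for the cut to remove $\hat z_K$, which is automatic when $\psi(0)<0$.)

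By (3.1), the cut can be written as $\langle a,z\rangle\le1$ with $\langle a,w_K\rangle=1$ and $\|a\|\le1/\rho$. Then $\langle a,\hat z_K\rangle=\sigma_K$. Every proper descendant $K'$ of $K$ is bounded after the cut is made, so $\langle a,\hat z_{K'}\rangle\le1$. Subtracting gives

$$\sigma_K\le1+\frac1\rho\,\|\hat z_K-\hat z_{K'}\|. \tag{5.1}$$

This holds trivially when $\sigma_K=1$.

## 6. CONVERGENCE OF ALGORITHM 1

Write $c_0=c_{K_0}$. By (4.4), every divided cone satisfies $1<c_K\le c_0$. For such a cone, $\bar z_K=\hat z_K/c_K$ is the point at which $[0,\hat z_K]$ crosses the simplex $[y^1,\dots,y^{n+1}]$. We first note that $c_K-1$ controls both measures of error used in [9].

**Proposition 3.** *For any division rule there is a constant $M$ such that every divided cone $K=K^k$ satisfies*

$$\gamma_k-\mu_k\le M(c_K-1),\qquad \frac{\rho}{c_0}(c_K-1)\le\|\hat z_K-\bar z_K\|\le R(c_K-1).$$

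*Proof.* Put $R_1=(1+\theta_1)R$, so that $\|y^i\|\le R_1$. The finite concave function $\varphi$ has a Lipschitz constant $L$ on the ball $\|z\|\le c_0R_1$. Since $\gamma_k\le\gamma(K)\le\varphi(y^i)$ for all $i$,

$$\gamma_k-\mu_k\le\max_i\big(\varphi(y^i)-\varphi(c_Ky^i)\big)\le LR_1(c_K-1).$$

The other inequalities follow from $\hat z_K-\bar z_K=(c_K-1)\hat z_K/c_K$ and $\rho\le\|\hat z_K\|\le R$. □

**Theorem.** *Assume* (A). *Let Algorithm 1 be run as in Sections 3–5, with fixed $\theta_1$, and either with exhaustive divisions or with ω-divisions throughout. If it stops, the incumbent solves $(P1)$. If it does not stop, then as $k\to\infty$,*

$$c_{K^k}\to1,\qquad \|\hat z_{K^k}-\bar z_{K^k}\|\to0,\qquad \gamma_k-\mu_k\to0, \tag{6.1}$$

*and every accumulation point of the incumbents solves $(P1)$.*

*Proof.* The finite case follows from Proposition 1. In the infinite case it suffices to prove $c_{K^k}\to1$. Indeed, Proposition 3 then gives (6.1), and Proposition 1 gives $\gamma_k\to\varphi^*$. The last assertion follows because $D$ is closed and $\varphi$ is continuous.

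Suppose that, for some $\varepsilon>0$, infinitely many divided cones have $c_K\ge1+\varepsilon$. By (4.4), so do their ancestors. An infinite rooted tree in which each node has finitely many children has an infinite branch (König's lemma). Hence there is a branch $K_0\supseteq K_1\supseteq\cdots$ with

$$c_q\ge1+\varepsilon\qquad\text{for all }q, \tag{6.2}$$

where the subscript $q$ stands for $K_q$. The points $\hat z_q$ are bounded by (3.1).

*Exhaustive divisions.* The compact sets $K_q\cap\partial D$ decrease to a single point, so their diameters $d_q$ tend to $0$. Apply (4.5) to $K_q$, with $z=w_q$ and with $u$ the point of $\partial D$ on an edge carrying $\hat z_q$. By (4.2), this gives $h_q(w_q)\le1+c_0d_q/\rho$. With (5.1) we obtain, for $q<s$,

$$c_q=\sigma_qh_q(w_q)\le\Big(1+\frac{\|\hat z_q-\hat z_s\|}{\rho}\Big)\Big(1+\frac{c_0d_q}{\rho}\Big).$$

Taking $q<s$ far out in a convergent subsequence of $(\hat z_q)$ contradicts (6.2).

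*ω-divisions.* Let $i_q$ be the number of the edge replaced in passing from $K_q$ to $K_{q+1}$. Suppose that $q<s$ and $i_q=i_s$. Let $r$ be the first index after $q$ with $i_r=i_q$, so that $r\le s$.

Edge $i_q$ of $K_r$ is still the ray through $\hat z_q$. It meets $\partial D$ at $w_q$, so $h_r(\hat z_q)=\sigma_qh_r(w_q)\le\sigma_q$ by (4.2). This edge also carries $\hat z_r$, because it is the one replaced at step $r$. Applying (4.4), (4.5) and (5.1) in turn, we find

$$c_s\ \le\ h_r(\hat z_s)\ \le\ \sigma_q+\frac{c_0}{\rho}\|\hat z_s-\hat z_q\|\ \le\ 1+\frac{1+c_0}{\rho}\|\hat z_s-\hat z_q\|. \tag{6.3}$$

One of the $n+1$ edge numbers occurs infinitely often among the $i_q$. By (6.2) and (6.3), the corresponding points $\hat z_q$ are pairwise at least $\rho\varepsilon/(1+c_0)$ apart. This is impossible in a bounded set. □

Three remarks complete the discussion.

a) Proposition 3 contains Proposition 2 of [9]. The Theorem contains Propositions 3 and 4 of [9] and the convergence statement that follows them. The limits (6.1) hold along the whole sequence of iterations, and so along every nested subsequence. The hypothesis of [9, Proposition 4], which in our notation reads $\sup_q\|h_q\|<\infty$, has not been used.

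b) Inequality (6.3) also holds on finite branches, and there it gives a bound on depth. A ball of radius $R$ in $\mathbb R^{n+1}$ contains at most $(1+2R/\eta)^{n+1}$ points that are pairwise at least $\eta$ apart, as one sees by comparing volumes. Hence, under ω-division, a cone with $c_K\ge1+\varepsilon$ has depth at most

$$(n+1)\Big(1+\frac{2R(1+c_0)}{\rho\,\varepsilon}\Big)^{n+1}.$$

c) The algorithm and the reduction in Proposition 3 are taken from [9], and (5.1) is the usual cutting plane estimate (cf. [3]). Inequality (4.5) is a primal counterpart of the idea of Jaumard and Meyer [4, 5]. It could also be derived from the hyperplane given by a dual solution of (4.1), using complementary slackness and a bound on its normal.

As we recall them, the proofs for polytopes [4–8] also contain forms of the monotonicity (4.4), and of the observation that an inserted edge has positive weight when it is later removed. We claim neither as new. Our account of those papers rests on their abstracts and on recollection, not on a line-by-line comparison. The simplification offered here is the direct proof of (4.5) together with the single estimate (6.3), which treats divisions and cuts at once and involves no passage to a limit.
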